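# Multiresolution Tensor Learning at Every Time Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor latent factor models for spatial data are nonconvex and are often trained from coarse to fine. We study how much time this can save, tensor by tensor, under Gaussian noise. For every low rank tensor, every hierarchy of resolutions and every budget $\ell$, we define a risk by an explicit fixed point equation. It is the state evolution of message passing, with a free hint of squared overlap about $\sqrt{\ell/d}$ in each resolution band of dimension $d$. We give an algorithm that attains this risk in time $\exp(\tilde O(\ell))$, and we prove that no polynomial of degree $\ell$ improves on it. For bounded rank and logarithmically many resolutions, the bounds agree up to a polylogarithmic factor in the sample size $n$, a constant factor in the error, and an additive $\tilde O(\ell/n)$. Neither assumes incoherence, a bounded condition number or a warm start. For factors with power-law spectra they give matching exponents of an exponential speedup.

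## 1 Introduction

Spatial data in sports and climate science are often summarized by a few latent factors of a weight tensor. Park et al. (2020) proposed Multiresolution Tensor Learning (MRTL) to fit such factors. It trains a full rank model on a coarse grid, decomposes it, and refines the factors on finer grids. In their experiments MRTL is faster than training at a fixed resolution, and it finds coherent factors where random initialization does not. Their analysis assumes strong convexity or contraction, so it cannot address the second effect. The speedup it gives is logarithmic.

Much larger savings are at stake in the nonconvex problem. Take a rank one tensor of order three and side $D$, with sample size $n=D^{1.1}$. The data determine the factors, but without spatial structure the best known algorithms take time about $\exp(D^{0.8})$. Spatial auto-correlation should help. How much it helps depends on how each factor spreads its energy over resolutions, and on how the components share factors.

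We show that one equation accounts for all of these effects and for the time budget. Our contributions are:

- a risk $\mathcal R_\ell(\mathcal W,n)$, defined for every tensor by a recursion on small matrices (Definition 5.1);
- an algorithm that attains it in time $\exp(\tilde O(\ell))$ without knowing the smoothness of the factors (Theorem 5.2);
- an unconditional matching lower bound for polynomial estimators, for every tensor and every degree up to $D$ (Theorem 5.3);
- a closed form for rank one (Section 6). In the example above, auto-correlation lowers the exponent $0.8$ continuously until the problem is solvable in polynomial time.

Degree $\ell$ is the usual proxy for time $\exp(\tilde\Theta(\ell))$ (Kunisky et al., 2019). That correspondence is a heuristic, and our lower bound is proved for polynomials only.

## 2 Related Work

**Spatial Analysis.** Han et al. (2021) analyze tensor decomposition with a smooth mode, assuming incoherent components and an accurate initialization. We treat arbitrary factors, including regimes in which initialization takes superpolynomial time.

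**Tensor Learning.** Zhang and Xia (2018) and Lee and Wang (2023) give worst-case results for polynomial time. The tradeoff between time and signal strength is known for a rank one spike without spatial structure (Bhattiprolu et al., 2017; Wein et al., 2019; Hastings, 2020). Low-degree lower bounds for estimating such a spike are due to Kunisky et al. (2024), Fu and Sohn (2026) and Tsirkas et al. (2026). To our knowledge, the tradeoff for a general low rank tensor was not known even at a single resolution.

Our recursion, without its hint term, is the state evolution of Lesieur et al. (2017) written for several coupled blocks. State evolution describes low-degree estimation of spiked matrices (Montanari and Wein, 2022; Fu et al., 2026). For tensors it misses the algorithmic threshold unless side information is supplied (Richard and Montanari, 2014). We identify how much side information a given budget is worth.

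**Multiresolution Methods.** De Sterck and Miller (2013) apply multigrid to CP decomposition, and Richardson et al. (2025) analyze the cost of multiscale optimization. Our algorithm grows subspaces in stages, as in staircase learning (Abbe et al., 2023; Tabanelli et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026).

## 3 Tensor Models for Spatial Data

### 3.1 Full Rank Tensor Model

Let $\mathcal W\in\mathbb R^{D_1\times\dots\times D_p}$, where $p\ge2$ is fixed and all $D_j\le D$. Consider the regression $y_i=\langle\mathcal W,\mathcal X_i\rangle+\varepsilon_i$ with standard Gaussian errors and an orthogonal design, $\sum_i\mathcal X_i\otimes\mathcal X_i=nI$. One-hot features with $n$ observations per cell are an example. The full rank least squares solution is sufficient and equals

$$\mathcal Y=\mathcal W+n^{-1/2}\mathcal Z,\tag{1}$$

where $\mathcal Z$ has independent standard Gaussian entries. We work with (1) for any real $n>0$.

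We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{op}$ for the operator norm. The constants $C,c>0$ depend only on $p$ and may change from line to line.

### 3.2 Low Rank Tensor Model

We assume that each unfolding $\mathcal W_{(j)}$ has rank at most $K$. This includes all CP models with $K$ components. The algorithm is given $K$ and a bound $N\ge\max(3,D,n\|\mathcal W\|^2)$.

### 3.3 Spatial Structure

The ranges of the interpolation operators of mode $j$ form a nested sequence of subspaces. Their successive orthogonal differences give a decomposition $\mathbb R^{D_j}=\bigoplus_r H_{j,r}$ with at most $R$ terms. We call $a=(j,r)$ a *band* and write $P_a$ for the projection onto $H_a$. Nearest neighbor interpolation gives the Haar wavelet bands. A non-spatial mode has one band.

The *orbit* of $\mathcal W$ consists of the tensors $(O_1\otimes\dots\otimes O_p)\mathcal W$, where each $O_j$ is orthogonal and preserves the bands. Across an orbit, the factor matrices have the same Gram matrices at every resolution. The orbit thus fixes the strength, coherence and smoothness of the factors, and leaves their spatial patterns unknown.

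Given an integer budget $1\le\ell\le D$, put

$$d_a=\max(\dim H_a,\ \ell),\qquad s_a=\sqrt{\ell/d_a}\le1 .$$

## 4 Multiresolution Tensor Learning with a Budget

### 4.1 Initialization

The routine `Lift` extracts a direction from two noisy copies $\mathcal A,\mathcal A'$ of a tensor of order $h\ge2$. It uses symmetric powers as in Hastings (2020), and a convex relaxation in the spirit of Barak and Moitra (2016).

Order the dimensions $n_1,\dots,n_h$ so that $n_h$ is largest, and set $\kappa_i=(n_i+\ell-1)/\ell$. Let $J_x:\mathrm{Sym}^\ell(\mathbb R^{n_i})\to\mathrm{Sym}^{\ell-1}(\mathbb R^{n_i})$ contract a symmetric tensor with the $x$th basis vector.

Split the first $h-1$ modes into two groups. Add each mode in turn to the group whose product of $\kappa_i$ is currently smaller. For $\mathbf x=(x_1,\dots,x_{h-1})$, let $L_{\mathbf x}$ be the Kronecker product of the $J_{x_i}$ over the first group and the $J_{x_i}^\top$ over the second. Define

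$$\|G\|_{\star}=\Big\|\sum_{\mathbf x,\mathbf x'}G_{\mathbf x\mathbf x'}\,L_{\mathbf x}\otimes L_{\mathbf x'}^\top\Big\|_{op}.$$

View $\mathcal A$ and $\mathcal A'$ as matrices with $n_h$ columns. Then `Lift`$(\mathcal A,\mathcal A',\eta)$ solves the semidefinite program

$$\hat G=\arg\min\big\{\|G\|:\ \|G-\mathcal A\mathcal A'^\top\|_\star\le\eta\big\}.$$

It regards $\hat G$ as a tensor of order $2h-2$ and returns a top left singular vector of $\hat G_{(1)}$.

### 4.2 Multiresolution

The algorithm maintains a small subspace $V_a\subseteq H_a$ for each band and runs for $T=\lceil CRK^3\log N\rceil$ rounds. It uses $2T+1$ independent copies of (1), each with sample size $n_0=n/(2T+1)$. These are $\mathcal Y+n_0^{-1/2}(\mathcal G_i-\bar{\mathcal G})$, where the $\mathcal G_i$ are fresh standard Gaussian tensors with average $\bar{\mathcal G}$.

**Algorithm 1.**

1. Set $V_a=\{0\}$ for all $a$.
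2. Repeat $T$ times:
   - Take two unused copies and multiply them by $\sqrt{n_0}$. Draw an independent uniform unit vector $v_a$ in each nonzero $V_a$.
   - For each tuple of bands $(a_1,\dots,a_p)$ and each nonempty $S\subseteq[p]$, form *probes* $\mathcal A,\mathcal A'$ from the two copies. Project each mode $j\in S$ onto $H_{a_j}\ominus V_{a_j}$, and contract each mode $j\notin S$ with $v_{a_j}$. Skip the pair if a required space is zero.
   - If $|S|=1$, propose the vector $\mathcal A$. Otherwise propose `Lift`$(\mathcal A,\mathcal A',\eta)$ for every power of two $\eta\in[1,N]$.
   - At the end of the round, add each proposal to the subspace of its band.
3. Return the projection $\hat{\mathcal W}$ of the last copy onto $\bigotimes_j\bigoplus_rV_{j,r}$.

**When to finegrain.** No schedule is needed, since every band is tried in every round. In the first round only $S=[p]$ is active, and this plays the role of full rank initialization. Later calls to `Lift` initialize the components that remain.

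**How to finegrain.** A step with $|S|=1$ is a least squares update of one band given the other modes. Its output is kept even when it is mostly noise, because a weak estimate of one band can make another band accessible.

## 5 Theoretical Analysis

The proofs are in Appendix A.

### 5.1 Convergence

For $a=(j,r)$, let $U_a$ be the column space of $P_a\mathcal W_{(j)}$, so $\dim U_a\le K$. Let $M=(M_a)$ be positive semidefinite operators on these spaces, extended by zero. Define an operator on $U_a$ by

$$\Gamma_a(M)=P_a\mathcal W_{(j)}\Big(\bigotimes_{i\ne j}\ \sum_{r'}M_{i,r'}\Big)\mathcal W_{(j)}^\top P_a .$$

Let $\phi(A)=A(I+A)^{-1}$.

**Definition 5.1 (Budgeted risk).** Let $(A_a)$ be the least positive semidefinite solution of

$$A_a=\sqrt{\frac{\ell}{d_a}}\;I+\frac{n}{d_a}\,\Gamma_a(\phi(A)).\tag{2}$$

The budgeted risk is

$$\mathcal R_\ell(\mathcal W,n)=\sum_a\operatorname{tr}\big[(I+A_a)^{-1}\Gamma_a(I)\big].$$

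Both $\phi$ and $\Gamma_a$ are monotone in the semidefinite order, and $\phi\preceq I$. Hence iterating (2) from zero converges to the least solution. It lies below every *supersolution*, meaning every family for which the left side of (2) dominates the right. The risk is constant on orbits.

One can read $\phi(A_a)$ as the fraction of the factors in band $a$ that is known. The first term of (2) is the hint. The algorithm receives no such hint, but performs as if it did.

**Theorem 5.2.** *Let $\Lambda=(2KR\log N)^C$. Algorithm 1 runs in time $N^{O(\ell)}$, and for every $\mathcal W$ as in Section 3,*

$$\mathbb E\|\hat{\mathcal W}-\mathcal W\|^2\le 9\,\mathcal R_\ell(\mathcal W,n/\Lambda)+\Lambda/n .$$

*Moreover, let $A$ be the least solution of (2) at sample size $n/\Lambda$. With probability at least $1-1/N$, every band $a$ and every $u\in U_a$ satisfy $\dim V_a\le\Lambda$ and $\operatorname{dist}(u,V_a)^2\le9\,u^\top(I+A_a)^{-1}u$.*

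We count real arithmetic operations and treat semidefinite programs as solved exactly in polynomial time. Inverse polynomial accuracy would change only constants.

### 5.2 Computational Complexity

The next theorem allows the competing estimator to be designed for the orbit of $\mathcal W$.

**Theorem 5.3.** *Let $\Lambda'=64pK(7\sqrt K)^{p-1}$. Draw $\mathcal W'$ uniformly from the orbit of $\mathcal W$ and let $\mathcal Y'=\mathcal W'+n^{-1/2}\mathcal Z$. Every estimator $f$ whose entries are polynomials of degree at most $\ell$ satisfies*

$$\mathbb E\|f(\mathcal Y')-\mathcal W'\|^2\ \ge\ \frac1{2p}\,\mathcal R_\ell(\mathcal W,\Lambda' n)-\frac{RK\ell}{n}.$$

Suppose that some polynomial of degree $\ell$ has error $\epsilon$ on an orbit at sample size $n$. By the two theorems, Algorithm 1 has error $O(\epsilon+RK\ell/n)$ on every tensor of that orbit at sample size $\Lambda\Lambda' n$.

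## 6 Examples

The proofs are in Appendix B.

### 6.1 One Latent Factor

Let $\mathcal W=u_1\otimes\dots\otimes u_p$ with unit vectors $u_j$, and let $g_a=\|P_au_j\|^2$ for $a=(j,r)$. Define

$$\psi_j(t)=\sum_r g_{j,r}\min\Big(1,\sqrt{t/d_{j,r}}\Big),\qquad b(t)=\frac t{\prod_j\psi_j(t)},\qquad \mathcal R^\circ(t)=\sum_a\min\Big(g_a,\frac{d_a}t\Big).$$

The last quantity is the usual bias and variance tradeoff for observing each factor directly with $t$ samples.

**Proposition 6.1.** *Let $t\ge\ell$.*

1. *If $n>(2R)^p\,b(t')$ for all $t'\in[\ell,t]$, then $\mathcal R_\ell(\mathcal W,n)\le\mathcal R^\circ(t)$.*
2. *If $n\le2^{1-p}\,b(t)$, then $\mathcal R_\ell(\mathcal W,n)\ge\mathcal R^\circ(t)/(6p)$.*

So $b$ is a barrier. The budget pays for a start at $t=\ell$, and refinement continues until $b(t)$ reaches $n$. This resembles the criterion that Tsirkas et al. (2026) derive from the Franz–Parisi potential.

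### 6.2 Power-Law Spectra

Let all modes have dimension $D$, a power of two. Let each spatial mode have bands of dimensions $1,1,2,\dots,D/2$, with $g_{j,r}\asymp(\dim H_{j,r}/D)^{\theta_j}$ for a fixed $\theta_j\in(0,1]$. White noise has $\theta_j=1$, and smaller values mean stronger auto-correlation. Assign $\theta_j=1$ to non-spatial modes, and put

$$\Theta=\sum_j\min(\theta_j,1/2).$$

**Corollary 6.2.** *Let $n=D^{1+\nu}$ and $\ell=\lceil D^x\rceil$, for fixed $\nu>0$ and $x\in[0,1]$.*

1. *If $(1-x)(\Theta-1)<\nu$, Algorithm 1 has error at most $D^{-\nu+o(1)}$.*
2. *If $(1-x)(\Theta-1)>\nu$, every polynomial of degree $\ell$ has error at least $1/(12p)-o(1)$ on the orbit.*

Polynomial time therefore suffices when $\nu>\Theta-1$. Otherwise the critical budget is

$$\ell^\star=D^{\,1-\nu/(\Theta-1)}.$$

For comparison, call an estimator *blind* if it commutes with all rotations of each mode, so that it ignores the spatial arrangement. Its risk is the same for all unit rank one tensors. Part 2 then applies to blind polynomials with $\Theta=p/2$, however smooth the factors are. For $p=3$, $n=D^{1.1}$ and equal $\theta_j=\theta$, the critical budgets are:

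| $\theta$ | Blind | Multiresolution |
|---|---|---|
| $\ge0.5$ | $D^{0.8}$ | $D^{0.8}$ |
| $0.4$ | $D^{0.8}$ | $D^{0.5}$ |
| $0.35$ | $D^{0.8}$ | $1$ |

When all $\theta_j<1/2$, the signal energy on a grid with $t$ cells per mode is of order $n(t/D)^\Theta$. This equals $t$ at $t=\ell^\star$. The critical budget is thus the size of the coarsest grid whose signal energy exceeds its number of factor parameters.

## 7 Conclusion and Future Work

Equation (2) gives the error that a budget $\ell$ achieves on each low rank tensor, and polynomials of degree $\ell$ cannot substantially improve on it. It shows when spatial auto-correlation saves exponential time and when it saves nothing at the level of exponents. Open directions are 1) correlated designs and classification losses, 2) sharp dependence on a polynomially large rank, and 3) lower bounds for all algorithms at every budget, under a standard hardness assumption.

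## A Theoretical Analysis

Given an orthonormal basis of each $U_a$, we call its vectors $u_\alpha$ *directions* and write $d_\alpha,s_\alpha$ for the values of their band. Each mode has at most $RK$ directions. Expand

$$\mathcal W=\sum_k w_k\bigotimes_{\alpha\in k}u_\alpha,$$

where $k$ ranges over sets containing one direction per mode. If $M$ is diagonal in these bases with entries $m_\beta$, then

$$u_\alpha^\top\Gamma_a(M)u_\alpha=\sum_{k\ni\alpha}w_k^2\prod_{\beta\in k\setminus\alpha}m_\beta.\tag{3}$$

### A.1 Convergence Analysis

We first analyze `Lift`. We then show that the algorithm increases a bounded potential until its subspaces yield a supersolution of (2).

**Lemma A.1.** *Let $2\le h\le p$. Let $X\in\mathbb R^{n_1\times\dots\times n_h}$, with all $n_i\le N$, have unfoldings of rank at most $K$. Suppose that*

$$CK^{4h}\,\ell\log N\prod_i\kappa_i^{1/2}\le\|X\|^2\le N .$$

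*Let $Z,Z'$ be independent standard Gaussian tensors. For some power of two $\eta\in[1,N]$, the output $y$ of `Lift`$(X+Z,X+Z',\eta)$ satisfies $\|y^\top X_{(1)}\|^2\ge\|X\|^2/(4K^2)$ with probability at least $1/2$.*

*Proof.* **The operators.** In mode $i$ we have $\sum_xJ_x^\top J_x=I$. We also have $\sum_xJ_xJ_x^\top=\kappa_iI$, since this sum is the partial trace of the symmetrizer over one slot. Hence

$$\sum_{\mathbf x} L_{\mathbf x}L_{\mathbf x}^\top=\rho_1I,\qquad\sum_{\mathbf x} L_{\mathbf x}^\top L_{\mathbf x}=\rho_2I,$$

where $\rho_1,\rho_2$ are the products of the $\kappa_i$ over the two groups. Let $\rho=\max(\rho_1,\rho_2)$. The greedy split keeps the ratio of the products at most $\kappa_h$, so $\rho^2\le\rho_1\rho_2\kappa_h$.

Write $L(z)=\sum z_{\mathbf x}L_{\mathbf x}$. If $z$ is a product of unit vectors, then $\|L(z)\|_{op}\le1$. Also, $J_xu^{\otimes\ell}=u_xu^{\otimes(\ell-1)}$. Testing the operator norm on products of such powers gives

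$$|\langle G,\ z_1\otimes\dots\otimes z_{2h-2}\rangle|\le\|G\|_\star\quad\text{for all unit vectors }z_i.\tag{4}$$

**The noise.** Put $q=\lceil2h\ell\log N\rceil$ and $\zeta=q\prod_i\kappa_i^{1/2}$. Then $\|ZZ'^\top\|_\star=\|B\|_{op}$, where $B=\sum_{i=1}^{n_h}L(z_i)\otimes L(z_i')^\top$ and $z_i,z_i'$ are the columns of $Z,Z'$. The matrix $B$ has at most $e^q$ rows.

By Wick's formula, $\mathbb E(BB^\top)^q$ is a sum over pairs $(\pi,\pi')$ of perfect matchings of $2q$ positions. If $\pi\cup\pi'$ has $m$ cycles, its term is $n_h^m\,F_\pi\otimes F'_{\pi'}$. Here $F_\pi$ is the sum of the words $L_{\mathbf x_1}L_{\mathbf x_2}^\top L_{\mathbf x_3}\cdots$ whose indices agree along $\pi$. The matrix $F'_{\pi'}$ is defined likewise, with every letter transposed.

We bound these sums in the manner of Buchholz (2001). Read a word from left to right, keeping one tensor factor for each index that has been opened but not closed. This writes the sum as a product of block rows at the opening positions and block columns at the closing positions, each tensored with an identity. The letter $L$ contributes norm $\sqrt{\rho_1}$ when it opens and $\sqrt{\rho_2}$ when it closes. For $L^\top$ the two values are exchanged.

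At the first position of a cycle both words open an index, and at the last both close one. Each of these $2m$ positions contributes $\sqrt{\rho_1\rho_2}$. Every other position contributes at most $\rho$. The term therefore has norm at most $\rho^{2q}\xi^m$, where $\xi=n_h\rho_1\rho_2/\rho^2$.

For fixed $\pi$ we have the standard identity $\sum_{\pi'}\xi^m=\xi(\xi+2)\cdots(\xi+2q-2)$. There are at most $(2q)^q$ choices of $\pi$, and $n_h\le q\kappa_h$. Thus

$$\mathbb E\|B\|_{op}^{2q}\le e^q(2q)^q\big(n_h\rho_1\rho_2+2q\rho^2\big)^q\le(6e\,\zeta^2)^q .$$

The same argument with one word gives $\mathbb E\|L(z)\|_{op}^{2q}\le(2eq\rho)^q\le(2e\zeta)^q$ for standard Gaussian $z$.

The tensor $X$ is a combination of products of unit vectors whose coefficients have absolute sum at most $K^{h/2}\|X\|$. Applying the last bound to each product in $XZ'^\top$ and in $ZX^\top$ gives, with $G_0=XX^\top$,

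$$\mathbb E\big\|(X+Z)(X+Z')^\top-G_0\big\|_\star\le5\zeta+6K^{h/2}\|X\|\sqrt\zeta .$$

Let $\eta$ be the largest power of two not exceeding $\|X\|^2/(64K^{h+1})$. By the hypothesis, $1\le\eta\le N$ and the right side is at most $\eta/2$. So $G_0$ is feasible with probability at least $1/2$.

**Decoding.** On that event $\|\hat G\|\le\|G_0\|$ and $\|\hat G-G_0\|_\star\le2\eta$. Expand $G_0$ in at most $K^{2h-2}$ orthonormal product tensors and use (4):

$$\|\hat G-G_0\|^2\le2\langle G_0,G_0-\hat G\rangle\le4\eta K^{h-1}\|G_0\|\le\frac{\|G_0\|^2}{16K}.$$

The last step uses $\|G_0\|\ge\|X\|^2/\sqrt K$. The unfolding $(G_0)_{(1)}$ has rank at most $K$, so

$$\|y^\top X_{(1)}\|\,\|X\|\ge\|y^\top(G_0)_{(1)}\|\ge\frac{\|G_0\|}{\sqrt K}-2\|\hat G-G_0\|\ge\frac{\|X\|^2}{2K}.\qquad\square$$

**The state of the algorithm.** Let $\Pi_a$ be the projection onto $V_a$ and let $Q_a$ be its compression to $U_a$. Take as directions the eigenvectors of the current $Q_a$, with eigenvalues $m_\alpha\in[0,1]$. For nonempty $S\subseteq k$, put

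$$E_{k,S}=n_0w_k^2\prod_{\alpha\in S}(1-m_\alpha)\prod_{\beta\in k\setminus S}m_\beta .$$

At all times $\dim V_a\le\Delta:=T(2R)^p(1+\log_2N)$. Let $\Lambda_0=CK^{4p}\log N\ge18$ and $\Lambda_1=2\Delta^{p-1}\Lambda_0$. Call the state *stalled* if, for all $k$,

$$E_{k,\{\alpha\}}\le\Lambda_1d_\alpha(m_\alpha+s_\alpha)\quad\text{for all }\alpha\in k,\tag{5}$$

$$E_{k,S}\prod_{\alpha\in S}s_\alpha\le\Lambda_1\ell\quad\text{for all }S\subseteq k\text{ with }|S|\ge2.\tag{6}$$

With $\delta=1/N$, define the potential

$$\Phi=\sum_a\Big[\log\det(Q_a+s_aI)-\log\det(I-Q_a+\delta I)\Big].$$

Both parts are nondecreasing as the subspaces grow. Since $s_a\ge N^{-1/2}$, the total increase of $\Phi$ is at most $4pRK\log N$.

**Lemma A.2.** *From a state that is not stalled, one round increases $\Phi$ by at least $1/(18K^2)$ with probability at least $c$.*

*Proof.* Fix a pair $(k,S)$ that violates (5) or (6), and consider its probes. Given the $v_a$, they equal a common signal $X$ plus independent standard Gaussian noise. The unfoldings of $X$ have rank at most $K$, and $\|X\|^2\le N$.

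**Size of the signal.** For $\alpha\in S$, let $\hat u_\alpha=(u_\alpha-\Pi_au_\alpha)/\sqrt{1-m_\alpha}$. Then $F=\langle X,\bigotimes_S\hat u_\alpha\rangle$ is a multilinear form in the contracting vectors. At the unit vectors $\Pi_a u_\beta/\sqrt{m_\beta}$, $\beta\in k\setminus S$, its square equals $E_{k,S}$. Hence $\mathbb EF^2\ge E_{k,S}/\Delta^{p-1}$.

A linear form in a uniform unit vector has fourth moment at most three times its squared second moment. By induction and Minkowski's inequality, $\mathbb EF^4\le3^{p-1}(\mathbb EF^2)^2$. By the Paley–Zygmund inequality, $F^2\ge E_{k,S}/(2\Delta^{p-1})$ with probability at least $3^{1-p}/4$. Condition on this event.

**A criterion for progress.** Let $X_{(a)}$ be the unfolding of $X$ along band $a$, and assume $\|X\|\ge1$. Suppose a normalized proposal $y\perp V_a$ satisfies

$$\|y^\top X_{(a)}\|^2\ge\|X\|^2/(9K^2).\tag{7}$$

Write $X_{(a)}=(I-\Pi_a)X_0$, where $X_0$ has columns in $U_a$ and $\|X_0\|^2\le N$. The quantity $\operatorname{tr}[(I-Q_a+\delta I)X_0X_0^\top]$ is at most $2\|X\|^2$. Adding $y$ lowers it by at least $\|X\|^2/(9K^2)$.

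So, relative to the old matrix $I-Q_a+\delta I$, the new one has an eigenvalue at most $1-1/(18K^2)$. Its other relative eigenvalues are at most $1$. Thus (7) gives the required increase.

**If (6) fails.** Then $\|X\|^2\ge\Lambda_0\ell\prod_S(d_\alpha/\ell)^{1/2}$. Each $\kappa_i$ is at most the corresponding $2d_\alpha/\ell$. Lemma A.1 gives (7) with probability at least $1/2$.

**If (5) fails.** Drop the subscript $\alpha$. The normalized proposal is $y=(X+z)/\|X+z\|$, where $z$ is standard Gaussian in dimension at most $d$. We know that $\langle X,\hat u\rangle^2\ge\Lambda_0d(m+s)$.

- Suppose $\|X\|^2\ge d$. With probability at least $1/4$, both $\|z\|^2\le4d$ and $\langle X,z\rangle\ge0$. Then $\langle y,X\rangle^2\ge\|X\|^2/9$, so (7) holds.
- Suppose $\|X\|^2<d$. Then $m\le1/2$. With probability at least $1/4$, $\|z\|^2\le4d$ and $\langle z,\hat u\rangle$ has the sign of $\langle X,\hat u\rangle$. In that case
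$$\langle y,u\rangle^2=(1-m)\langle y,\hat u\rangle^2\ge\Lambda_0(m+s)/18\ge m+s.$$
So $u^\top(Q_a+s_aI)u$ at least doubles, and $\Phi$ rises by at least $\log2$. $\square$

**Lemma A.3.** *In a stalled state, $I-Q_a\preceq9(I+A_a)^{-1}$ for all $a$, where $A$ is the least solution of (2) at sample size $n/\Lambda$.*

*Proof.* We claim that for all $\alpha\in k$,

$$n_0w_k^2\,(1-m_\alpha+\delta)\prod_{\beta\in k\setminus\alpha}(m_\beta+s_\beta)\le2\cdot3^p\Lambda_1\,d_\alpha(m_\alpha+s_\alpha).\tag{8}$$

The part containing $\delta$ is at most $2^{p-1}\le2^{p-1}d_\alpha s_\alpha$. For the rest, let $S=\{\beta\in k:m_\beta<s_\beta/2\}$. Outside $S$ we have $m_\beta+s_\beta\le3m_\beta$. Inside $S$ we have $m_\beta+s_\beta\le\frac32s_\beta\le3s_\beta(1-m_\beta)$.

If $S$ is empty, (8) follows from (5). Otherwise use (5) when $|S|=1$ and (6) when $|S|\ge2$. Since $d_\beta s_\beta^2=\ell$ for every $\beta$,

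$$n_0w_k^2\prod_{\beta\in k}(m_\beta+s_\beta)\le3^pE_{k,S}\prod_{\beta\in S}s_\beta\le\tfrac32\,3^p\Lambda_1\ell\le\tfrac32\,3^p\Lambda_1d_\alpha(m_\alpha+s_\alpha)^2 .$$

Dividing by $m_\alpha+s_\alpha$ proves (8).

Let $\bar A$ be diagonal with entries

$$\bar A_\alpha=\frac{4(m_\alpha+s_\alpha)}{1-m_\alpha+\delta}.$$

Then $\bar A_\alpha\ge2s_\alpha$ and $(1-m_\alpha)(1+\bar A_\alpha)\le9$. Considering $m_\alpha\le1/2$ and $m_\alpha>1/2$ separately gives $\phi(\bar A_\alpha)\le8(m_\alpha+s_\alpha)$.

A positive semidefinite matrix of size at most $K$ is dominated by $K$ times its diagonal. So (3) and (8) give

$$\frac n{\Lambda d_a}\Gamma_a(\phi(\bar A))\preceq\tfrac12\bar A_a\qquad\text{when }\Lambda\ge(2T+1)K(8RK)^{p-1}3^p\Lambda_1 .$$

Thus $\bar A$ is a supersolution, and $A\preceq\bar A$. Therefore $I-Q_a\preceq9(I+\bar A_a)^{-1}\preceq9(I+A_a)^{-1}$. $\square$

**Proof of Theorem 5.2.** Call a round good if it starts in a stalled state or increases $\Phi$ by at least $1/(18K^2)$. By Lemma A.2, each round is good with conditional probability at least $c$. If no state is stalled, at most $72pRK^3\log N$ rounds are good. By the Chernoff bound and the choice of $T$, some state is stalled with probability at least $1-1/N$.

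The subspaces only grow, so the conclusion of Lemma A.3 then holds at the end. This proves the second assertion. On this event, the squared bias of the final projection is at most

$$\sum_a\operatorname{tr}[(I-Q_a)\Gamma_a(I)]\le9\,\mathcal R_\ell(\mathcal W,n/\Lambda).$$

The complementary event contributes at most $\|\mathcal W\|^2/N\le1/n$ to the expected squared bias. The last copy is independent of the subspaces, so the variance is at most $(R\Delta)^p/n_0$. All requirements on $\Lambda$ are met by $(2KR\log N)^C$. Finally, the algorithm solves $N^{O(1)}$ semidefinite programs, each of size $N^{O(\ell)}$. $\square$

### A.2 Computational Complexity Analysis

We construct a prior on the orbit that hides the part of each factor that (2) leaves unknown.

Let $A$ be the least solution of (2) at sample size $\Lambda'n$. Take its eigenvectors as directions, with eigenvalues $A_\alpha$, and now let $m_\alpha=\phi(A_\alpha)\ge s_\alpha/2$. Since $(1-m_\alpha)A_\alpha=m_\alpha$, equations (2) and (3) give

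$$n(1-m_\alpha)\sum_{k\ni\alpha}w_k^2\prod_{\beta\in k\setminus\alpha}m_\beta\le\frac{d_\alpha m_\alpha}{\Lambda'}.\tag{9}$$

**The prior.** Call a direction *large* if its band has dimension at least $4K\ell$, and *small* otherwise. A small direction has $d_\alpha<4K\ell$, so $m_\alpha\ge1/(4\sqrt K)$. Put $\tilde m_\alpha=m_\alpha$ for large directions and $\tilde m_\alpha=1$ for small ones.

For large $\alpha$, let $q_\alpha=\lfloor d_\alpha/K\rfloor-1$, so that $q_\alpha\ge d_\alpha/(2K)\ge\ell$. Choose vectors $b_{\alpha,1},\dots,b_{\alpha,q_\alpha}\in H_a\ominus U_a$ that are orthonormal across all $\alpha$ and $i$. With independent uniform signs $x_{\alpha,i}$, replace $u_\alpha$ by

$$\sqrt{m_\alpha}\,u_\alpha+\sqrt{\frac{1-m_\alpha}{q_\alpha}}\sum_ix_{\alpha,i}\,b_{\alpha,i}.$$

The new directions are orthonormal in each band. So the resulting tensor $\mathcal W^x$ lies in the orbit.

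Call $(\alpha,i)$ a *vertex*. A *type* $\tau$ is a nonempty set of large directions from distinct modes. An *edge* $e$ of type $\tau$ consists of one vertex for each $\alpha\in\tau$, and $x^e$ is the product of their signs. Multiplying out gives

$$\mathcal W^x=\mathcal W_0+\sum_ex^e\,\mathcal W_e,$$

with deterministic, mutually orthogonal tensors $\mathcal W_0$ and $\mathcal W_e$. For $e$ of type $\tau$,

$$\lambda_e^2:=n\|\mathcal W_e\|^2=\frac{E_\tau}{\prod_{\alpha\in\tau}q_\alpha},\qquad E_\tau=n\sum_{k\supseteq\tau}w_k^2\prod_{\alpha\in\tau}(1-\tilde m_\alpha)\prod_{\beta\in k\setminus\tau}\tilde m_\beta .$$

Discard the edges with $\lambda_e=0$. After rescaling and an orthogonal change of coordinates, the data consist of

$$Y_e=\lambda_ex^e+Z_e$$

and a remainder that is independent of $(x,(Z_e))$.

Fix a target edge $e_0$. Call a multiset $\omega$ of edges *admissible* if, after adding one copy of $e_0$, it forms a connected hypergraph with no vertex of degree one. The empty multiset is not admissible.

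The next lemma gives a dual certificate of the kind introduced by Schramm and Wein (2022) and Sohn and Wein (2025). We build it by Möbius inversion. This costs only a constant factor per edge, which is what allows every degree.

**Lemma A.4.** *For every polynomial $f$ of degree at most $\ell$ in $(Y_e)$,*

$$\mathbb E[fx^{e_0}]^2\le\mathbb E[f^2]\cdot\Sigma,\qquad\text{where }\ \Sigma=\sum_{\substack{\omega\text{ admissible}\\|\omega|\le\ell}}\ \prod_{e\in\omega}4\lambda_e^2 .$$

*Proof.* The variables $\tilde Y_e=x^eY_e$ are independent $N(\lambda_e,1)$ and independent of $x$. Identify multisets with multi-indices. Then $Y^\gamma=x^{\partial\gamma}\tilde Y^\gamma$, where $\partial\gamma$ is the set of vertices of odd degree in $\gamma$.

Let $g(\tilde Y)$ be the coefficient of $x^{e_0}$ in $f$. Then $\mathbb E[fx^{e_0}]=\mathbb Eg$ and $\mathbb Ef^2\ge\mathbb Eg^2$. By parity, $g$ is a combination of monic Hermite polynomials $\mathrm{He}_\gamma(\tilde Y)$ with $\partial\gamma=e_0$ and $|\gamma|\le\ell$.

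Let $\chi(\gamma)=1$ if $\gamma$ contains an admissible multiset, and $\chi(\gamma)=0$ otherwise. If $\partial\gamma=e_0$, all degrees in $\gamma+e_0$ are even. The component of $e_0$ then shows that $\chi(\gamma)=1$. Define

$$c_\omega=\sum_{\gamma\le\omega}(-1)^{|\omega|-|\gamma|}\binom\omega\gamma\chi(\gamma),\qquad\text{so that}\qquad\chi(\gamma)=\sum_{\omega\le\gamma}\binom\gamma\omega c_\omega .$$

Clearly $|c_\omega|\le2^{|\omega|}$ and $c_\emptyset=0$. Label the copies of the edges in $\omega$, so that the first sum runs over subsets. If some copy lies in no admissible subset, toggling it does not change $\chi$, and $c_\omega=0$. A union of admissible subsets is admissible. So $c_\omega=0$ unless $\omega$ is admissible.

Let $\nabla^\omega$ denote the partial derivative with multi-index $\omega$. We have $\mathbb E\,\mathrm{He}_\gamma(\tilde Y)=\lambda^\gamma$ and $\nabla^\omega\mathrm{He}_\gamma=\omega!\binom\gamma\omega\mathrm{He}_{\gamma-\omega}$. Checking on each Hermite polynomial in $g$ gives

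$$\mathbb Eg=\sum_{|\omega|\le\ell}c_\omega\lambda^\omega\,\frac{\mathbb E\nabla^\omega g}{\omega!}.$$

Parseval's identity gives $\mathbb Eg^2=\sum_\omega(\mathbb E\nabla^\omega g)^2/\omega!$. The lemma follows from Cauchy–Schwarz and $\omega!\ge1$. $\square$

**Lemma A.5.** $\Sigma\le1/3$.

*Proof.* **Encoding.** Explore an admissible $\omega$ in breadth-first order, with the vertices of $e_0$ as roots. When a vertex is processed, list all edges through it that have not yet been listed. In each such edge, mark every other vertex *old* if it has been seen before. Otherwise mark it *new* and add it to the queue. By connectivity, every edge is listed exactly once.

The *shape* of $\omega$ is the resulting ordered forest, recording only the types and marks. The shape and the identities of the marked vertices determine $\omega$. A new vertex of direction $\beta$ has at most $q_\beta$ possible identities. An old one has at most $\ell$, since it occurs in $e_0$ or in an earlier edge.

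Put $\sigma_\beta=\sqrt{\ell/q_\beta}\le1$. Summing over identities, a shape contributes at most the product of the following factors:

- $4E_\tau/q_\alpha$ for each edge of type $\tau$ listed at a vertex of direction $\alpha$;
- $\sigma_\beta^2$ for each old mark of direction $\beta$.

**Moving weight to the leaves.** Call a new vertex *idle* if its list is empty. It has degree at least two, so it is marked old in some other edge. Hence each direction has at least as many old marks as idle vertices. The product can only increase if we instead charge $\sigma_\beta$ for each old mark and $\sigma_\beta$ for each idle vertex. This is the source of the hint in (2).

**Summing over shapes.** With these weights, we sum over all finite shapes without restriction. Let $y_\alpha^{(t)}$ be the total weight of nonempty trees of depth at most $t$ rooted at direction $\alpha$. Each marked vertex is old, idle, or the root of a nonempty tree. So $y^{(0)}=0$ and

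$$y_\alpha^{(t+1)}=\sum_{i\ge1}h_\alpha^i,\qquad h_\alpha=\frac4{q_\alpha}\sum_{\tau\ni\alpha}E_\tau\prod_{\beta\in\tau\setminus\alpha}\big(2\sigma_\beta+y_\beta^{(t)}\big).$$

We show by induction that $y_\alpha^{(t)}\le m_\alpha/(4p)$. We have $\sigma_\beta\le\sqrt{2K}\,s_\beta\le2\sqrt{2K}\,m_\beta$, so the hypothesis gives $2\sigma_\beta+y_\beta^{(t)}\le6\sqrt K\,m_\beta$. Every direction, large or small, satisfies

$$\tilde m_\beta+6\sqrt K\,m_\beta(1-\tilde m_\beta)\le7\sqrt K\,m_\beta.$$

Substituting the formula for $E_\tau$, summing over $\tau\subseteq k$, and using (9),

$$h_\alpha\le\frac{8K}{d_\alpha}(7\sqrt K)^{p-1}\,n(1-m_\alpha)\sum_{k\ni\alpha}w_k^2\prod_{\beta\in k\setminus\alpha}m_\beta\le\frac{m_\alpha}{8p}.$$

Hence $y_\alpha^{(t+1)}\le2h_\alpha\le m_\alpha/(4p)$.

There are at most $p$ roots, and their trees are not all empty. Therefore $\Sigma\le(1+\frac1{4p})^p-1<\frac13$. $\square$

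**Proof of Theorem 5.3.** First use the prior $\mathcal W^x$, and condition on the independent remainder of the data. For each edge, $f_e=\langle f,\mathcal W_e\rangle/\|\mathcal W_e\|^2$ is then a polynomial of degree at most $\ell$ in the edge observations. By Lemmas A.4 and A.5,

$$\mathbb E(f_e-x^e)^2\ge\mathbb Ef_e^2-2\sqrt{\mathbb Ef_e^2/3}+1\ge\tfrac23 .$$

By orthogonality, the error of $f$ is at least $\frac23\mathcal H$, where

$$\mathcal H=\sum_e\|\mathcal W_e\|^2=\sum_kw_k^2\Big(1-\prod_{\beta\in k}\tilde m_\beta\Big).$$

We compare $\mathcal H$ with $\mathcal R_\ell(\mathcal W,\Lambda'n)=\sum_kw_k^2\sum_{\alpha\in k}(1-m_\alpha)$. For large $\alpha\in k$, we have $1-m_\alpha\le1-\prod_{\beta\in k}\tilde m_\beta$. For small $\alpha\in k$,

$$1-m_\alpha\le\Big(1-\prod_{\beta\in k}\tilde m_\beta\Big)+(1-m_\alpha)\prod_{\beta\in k\setminus\alpha}\tilde m_\beta .$$

Weight the last term by $w_k^2$ and sum over $k\ni\alpha$. By (9) and $\tilde m_\beta\le4\sqrt K\,m_\beta$, the result is at most

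$$\frac{(4\sqrt K)^{p-1}\cdot4K\ell}{\Lambda'n}\le\frac{\ell}{pn}.$$

There are at most $pRK$ directions, so $\mathcal R_\ell(\mathcal W,\Lambda'n)\le p\mathcal H+RK\ell/n$. This proves the stated bound for the prior $\mathcal W^x$.

Finally, let $O$ be an independent Haar-distributed element of the group defining the orbit. Then $O\mathcal W^x$ is uniform on the orbit. For fixed $O$, the map $\mathcal Y\mapsto O^{-1}f(O\mathcal Y)$ has degree at most $\ell$, and the noise is invariant under $O$. Apply the bound to this map and average over $O$. $\square$

## B Example Details

**Proof of Proposition 6.1.** Put $\mu_j=\sum_rg_{j,r}\phi(A_{j,r})\le1$. For $a=(j,r)$, equation (2) and the risk become

$$A_a=s_a+\frac{ng_a}{d_a}\prod_{i\ne j}\mu_i,\qquad\mathcal R_\ell=\sum_a\frac{g_a}{1+A_a}.$$

*Part 1.* Let $z=n\prod_j\mu_j$, so that $A_a=s_a+zg_a/(\mu_jd_a)$. Let $z'=\max(z,\ell)$. We have $\mu_j\ge\frac12g_a\min(1,A_a)$. Using the two terms of $A_a$ in turn gives

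$$\mu_j\ge\tfrac12g_a\min\big(1,\sqrt{z'/d_a}\big).$$

Averaging over the bands gives $\mu_j\ge\psi_j(z')/(2R)$. Hence $z\ge nz'/((2R)^pb(z'))$. If $z'\le t$, the hypothesis would give $z>z'$, which is impossible. So $z>t$ and $A_a\ge tg_a/d_a$, which proves the claim.

*Part 2.* We show that every iterate of (2) from zero has $\mu_j\le2\psi_j(t)$ for all $j$. If one iterate does, the next satisfies

$$A_a\le s_a+\frac{tg_a}{\psi_j(t)\,d_a}.\tag{10}$$

When $d_a\ge t$, we have $g_a\sqrt{t/d_a}\le\psi_j(t)$, so $A_a\le2\sqrt{t/d_a}$. When $d_a<t$, we use $\phi\le1$. This closes the induction, and both bounds on $A_a$ pass to the limit.

If $\sum_{d_a\ge t}g_a\ge1/2$, then $\mathcal R_\ell\ge1/6\ge\mathcal R^\circ(t)/(6p)$. Otherwise all $\psi_j(t)\ge1/2$. Then (10) gives $A_a\le1+2tg_a/d_a$, so $\mathcal R_\ell\ge\mathcal R^\circ(t)/4$. $\square$

**Proof of Corollary 6.2.** Here $K=1$, $R=O(\log D)$, and we take $N=n$. Summing geometric series shows that $\psi_j(t)=(t/D)^{\min(\theta_j,1/2)}$ for $\ell\le t\le D$, up to a factor $O(\log D)$. So $b(t)=D^{1+o(1)}(D/t)^{\Theta-1}$ in this range, and $b(t)=t$ for $t\ge D$.

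In the first case, $b\le nD^{-\epsilon}$ on $[\ell,D]$ for some $\epsilon>0$. Apply part 1 of Proposition 6.1 at sample size $n/\Lambda$, with $t=n/(2\Lambda(2R)^p)$. This gives $\mathcal R_\ell(\mathcal W,n/\Lambda)\le pRD/t=D^{-\nu+o(1)}$. Theorem 5.2 gives the claim.

In the second case, $b(\ell)\ge nD^{\epsilon}$ for some $\epsilon>0$. Also $\mathcal R^\circ(\ell)=p$, since all $d_a\ge\ell$. Part 2 with $t=\ell$ gives $\mathcal R_\ell(\mathcal W,\Lambda'n)\ge1/6$. Since $R\ell/n\to0$, Theorem 5.3 gives the claim. $\square$
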